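# A counting rule for the MPEC-MFCQ in multiple hyperparameter selection for support vector classification with active feature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the regularization hyperparameter and the feature bounds in support vector classification (SVC) by $K$-fold cross-validation leads to a mathematical program with equilibrium constraints (MPEC). Qian, Li and Zemkoho proved the MPEC-MFCQ for this problem when no feature bound is active, the margin points of each fold are linearly independent, and no validation point lies on its decision boundary. We improve this theorem in two ways. First, for arbitrary data, we give a necessary and sufficient condition that uses none of these hypotheses. Second, for generic data and under weaker standing assumptions than theirs, we show that a count of indices suffices. The count is also necessary when the folds agree on the signs of certain active bounds. As a consequence, even the stronger NNAMCQ holds for two folds, and for any number of folds if the signs agree and the classifiers are distinct. For $K\ge3$, in contrast, the MPEC-MFCQ fails somewhere with probability tending to one for a large class of distributions.

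**Keywords:** Support vector classification, Hyperparameter selection, Bilevel optimization, MPEC, Constraint qualification, Feature selection

## 1 Introduction

Support vector classification (SVC) is a standard method of supervised learning, and its accuracy depends on hyperparameters that are usually chosen by cross-validation. Grid search becomes impractical once each feature has a hyperparameter of its own. Kunapuli et al. [1] therefore treated cross-validation as a bilevel program in the regularization hyperparameter $C$ and a vector $\overline w$ of feature bounds. Replacing the training problems by their optimality conditions gives a mathematical program with equilibrium constraints (MPEC).

The convergence theory of MPEC algorithms, such as the relaxation method of Scholtes [2], rests on tailored constraint qualifications. We consider two of them: the MPEC-MFCQ in its relaxed form [3, 4], and the stronger no nonzero abnormal multiplier constraint qualification (NNAMCQ) [5]. For linear SVC with the single hyperparameter $C$, constraint qualifications were studied in [6], and more recently by Li, Li and Zemkoho [7]. Kernel models are treated in [4, 8]. None of these models has feature bounds.

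The closest work is that of Qian, Li and Zemkoho [9] on the model of [1]. Their Theorem 1 gives the MPEC-MFCQ if a Gram matrix $\overline B$ of margin points is positive definite and $-\overline w<w^t<\overline w$ in every fold $t$. The second hypothesis excludes every point at which a bound restricts a feature.

General genericity theorems for MPECs and bilevel programs [10, 11] do not fill this gap. They perturb all problem functions, whereas here only the data can move, and each data point enters every fold. Moreover, failure of the lower-level LICQ can persist under perturbations [12]. Two questions therefore remain. (a) Exactly when does the MPEC-MFCQ hold if bounds are active? (b) Does it hold for typical data?

Our contributions are as follows. Firstly, Theorem 1 answers (a) for arbitrary data and contains [9, Theorem 1]. Secondly, our main result, Theorem 2, replaces all rank hypotheses by a count of indices when the data are generic. One exceptional set of data serves all hyperparameters at once. Thirdly, Corollary 1 and Theorem 3 show that, under the standing assumptions of [9], the answer to (b) is yes for two folds and no for three or more.

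The count itself is classical in discrete geometry. It appears in Whiteley's theorem on parallel redrawings [13] and in Crapo's matroid of circuits; see Athanasiadis [14]. What is new is the reduction of the constraint qualifications to this count.

Section 2 describes the model and the exact criterion. Section 3 presents the counting rule, and Section 4 examines its sharpness. The longer proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $r_+=\max(r,0)$, and $e_j$ is the $j$-th unit vector. For $w\in\mathbb R^n$, the vector $\hat w$ consists of the first $n-1$ entries. The tangent and normal cones of a convex set $J$ at $\mu$ are $\operatorname{Tan}_J(\mu)$ and $\operatorname{Nor}_J(\mu)$.

## 2 Bilevel hyperparameter optimization for SVC

Let $n\ge2$, $K\ge 2$ and $N=Km_1$. The data are $x_i=(\hat x_i,1)\in\mathbb R^n$ and $y_i\in\{\pm1\}$ for $i\in[N]$, where the last coordinate accounts for the bias. The validation sets $\mathcal N_1,\dots,\mathcal N_K$ partition $[N]$ into sets of size $m_1$. Fold $t$ trains on $\overline{\mathcal N}_t=[N]\setminus\mathcal N_t$. To treat data points and bounds together, put
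$$a_i=y_ix_i\quad(i\in[N]),\qquad a_{N+j}=e_j\quad (j\in[n]),\qquad M=N+n.$$

The hyperparameter $\theta=(C,\overline w)$ lies in $\Theta=[C_{lb},C_{ub}]\times[\overline w_{lb},\overline w_{ub}]$, where $0\le C_{lb}<C_{ub}$ and $0\le\overline w_{lb}<\overline w_{ub}$. We only consider $\theta$ with positive entries. This is no restriction when the lower bounds are positive, as in the experiments of [9].

The bilevel problem minimizes the number of misclassified validation points, where the classifier of fold $t$ is
$$w^t=\operatorname*{argmin}_{-\overline w\le w\le\overline w}\ \frac12\|w\|^2+C\sum_{i\in\overline{\mathcal N}_t}(1-a_i^\top w)_+ .$$
The MPEC of [9] has the variable $v=(C,\overline w,\zeta,z,\alpha,\xi,\beta,\gamma)$. It minimizes $\frac1N\sum_{t,i}\zeta^t_i$ subject to $\theta\in\Theta$ and, for $t\in[K]$,
$$0\le\zeta_i^t\perp a_i^\top w^t+z_i^t\ge0,\qquad 0\le z_i^t\perp1-\zeta_i^t\ge0\qquad(i\in\mathcal N_t),\tag{1}$$
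$$0\le\alpha_i^t\perp a_i^\top w^t-1+\xi_i^t\ge0,\qquad 0\le \xi_i^t\perp C-\alpha_i^t\ge0\qquad(i\in\overline{\mathcal N}_t),\tag{2}$$
$$0\le\beta^t\perp \overline w+w^t\ge0,\qquad 0\le\gamma^t\perp\overline w-w^t\ge0.\tag{3}$$
Here $w^t$ abbreviates $\sum_{i\in\overline{\mathcal N}_t}\alpha_i^ta_i+\beta^t-\gamma^t$. We write the constraints compactly as $g(v)\ge0$ and $0\le H(v)\perp G(v)\ge0$.

**Definition 1.** An *abnormal multiplier* at a feasible point $v$ is a vector $\lambda=(\lambda^g,\lambda^G,\lambda^H)$ that is supported on the functions vanishing at $v$ and satisfies
$$\lambda^g\ge0,\qquad \nabla g(v)\lambda^g+\nabla G(v)\lambda^G+\nabla H(v)\lambda^H=0.\tag{4}$$
Call $i$ *biactive* if $G_i(v)=H_i(v)=0$.

- The *MPEC-MFCQ* holds if no nonzero abnormal multiplier has $\lambda_i^G,\lambda_i^H\ge0$ at every biactive index.
- The *NNAMCQ* holds if no nonzero abnormal multiplier has, at every biactive index, either $\lambda_i^G,\lambda_i^H>0$ or $\lambda_i^G\lambda_i^H=0$.

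The first condition is [9, Definition 2], and it is implied by the second.

We next describe the feasible points *above* $\theta$, that is, those with hyperparameter $\theta$. Since (2)–(3) are the KKT conditions of the training problem, they all have the same classifiers $w^t$. They also satisfy $z_i^t=(-a_i^\top w^t)_+$ and $\xi_i^t=(1-a_i^\top w^t)_+$.

An index $i\in\mathcal N_t$ with $a_i^\top w^t=0$ is called a *tie*. Let $s_j^t=\pm1$ if $w_j^t=\pm\overline w_j$, and $s^t_j=0$ otherwise. Define $\mu^t\in\mathbb R^M$ and intervals $J_k^t$ by the following table.

| index $k$ | $\mu_k^t$ | $J_k^t$ |
|---|---|---|
| $i\in\mathcal N_t$ | $\zeta_i^t$ | $\{1\},\ [0,1],\ \{0\}$ for $a_i^\top w^t<0,\ =0,\ >0$ |
| $i\in\overline{\mathcal N}_t$ | $\alpha_i^t$ | $\{C\},\ [0,C],\ \{0\}$ for $a_i^\top w^t<1,\ =1,\ >1$ |
| $N+j$ | $\beta_j^t-\gamma_j^t$ | $[0,\infty),\ \{0\},\ (-\infty,0]$ for $s_j^t=-1,\ 0,\ 1$ |

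With $L_t=[M]\setminus\mathcal N_t$, the lower-level multipliers of fold $t$ form the polytope
$$\mathcal P_t=\Big\{(\mu_k)_{k\in L_t}\ :\ \mu_k\in J_k^t,\ \sum_{k\in L_t}\mu_ka_k=w^t\Big\}.$$
A feasible point above $\theta$ is precisely a choice of one element of each $\mathcal P_t$ and of values $\zeta_i^t\in J_i^t$.

The following criterion is proved in Appendix A.

**Theorem 1.** *Let the data be arbitrary, and let $v$ be a feasible point above $\theta$.*

*(a) The MPEC-MFCQ fails at $v$ if and only if there are $c^1,\dots,c^K\in\mathbb R^M$, not all zero, such that, with $u^t=\sum_kc_k^ta_k$,*
$$c_k^t\in\operatorname{Tan}_{J_k^t}(\mu_k^t)\quad(k\in[M]),\qquad a_k^\top u^t\in\operatorname{Nor}_{J_k^t}(\mu_k^t)\quad(k\in L_t)\tag{5}$$
*for all $t$, and*
$$\Big(\sum_t\sum_{i\in\overline{\mathcal N}_t:\ \alpha_i^t=C}a_i^\top u^t,\ \ \Big(-\sum_ts_j^tc_{N+j}^t\Big)_{j\in[n]}\Big)\in\operatorname{Nor}_\Theta(\theta).\tag{6}$$

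*(b) Suppose that there is no tie, and put $\pi(v)=\sum_t(\beta^t+\gamma^t)$. The MPEC-MFCQ fails at $v$ if and only if some feasible point $v'\ne v$ above $\theta$ satisfies*
$$\pi(v')-\pi(v)\in\operatorname{Nor}_{[\overline w_{lb},\overline w_{ub}]}(\overline w).$$

Ties are excluded throughout [9]. If in addition no bound is active, then $\pi=0$, so by (b) the MPEC-MFCQ is equivalent to uniqueness of $\alpha$. The matrix $\overline B$ of [9] is block diagonal, and its $t$-th block is the Gram matrix of the margin points, that is, of the $a_i$ with $i\in\overline{\mathcal N}_t$ and $a_i^\top w^t=1$. Its positive definiteness makes $\alpha$ unique, which recovers [9, Theorem 1]. With active bounds, positive definiteness is not enough.

**Example 1.** Let $n=2$ and $K=3$. The validation sets consist of the following pairs $(y,\hat x)$:
$$\{(1,\tfrac14),(1,\tfrac12)\},\qquad\{(1,\tfrac14),(-1,-3)\},\qquad\{(1,\tfrac14),(-1,-3)\}.$$
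For $C=4$ and $\overline w=(1,\frac12)$, all three classifiers equal $\overline w$. The only margin point is $(y,\hat x)=(1,\frac12)$, so $\overline B$ is positive definite. In folds $t=2,3$, its multiplier $\alpha^t_*$ is arbitrary in $[0,4]$, and $\gamma^t=(1,\frac{15}2)+\alpha^t_*(\frac12,1)$. Shifting weight from $\alpha^2_*$ to $\alpha^3_*$ preserves $\pi$. Hence the MPEC-MFCQ fails at $\alpha^2_*=\alpha^3_*=2$.

## 3 A counting rule for generic data

Fix the labels, the folds and $\Theta$. A statement holds for *generic data* if it holds for all $X=(\hat x_1,\dots,\hat x_N)$ outside the zero set of some nonzero polynomial. It then holds almost surely whenever $X$ has a density.

For a given $\theta$, define
$$E_t=\{i\in\overline{\mathcal N}_t: a_i^\top w^t=1\}\cup\{N+j: s_j^t\ne0\},\qquad D_t=\{k\in L_t:\mu_k\text{ is not constant on }\mathcal P_t\}.$$
Thus $E_t$ lists the margin points and active bounds of fold $t$, and $D_t\subseteq E_t$ lists those whose multiplier is not unique.

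**Definition 2.** An indexed family $(Y_t)$ of subsets of $[M]$ is *sparse* if
$$\sum_{t\in S}\big(|Y_t|-n\big)\le\Big|\bigcup_{t\in S}Y_t\Big|-n\qquad\text{for every nonempty set } S \text{ of indices}.\tag{7}$$

Inequality (7) is an equality for singletons. It is preserved when a set with at most $n$ elements is added. Hence such sets can be ignored when testing sparsity.

**Definition 3.** A hyperparameter $\theta$ is *admissible* if $\hat w^t\ne0$ for all $t$, and if either there is no tie or both of the following hold:

(i) each validation set contains an index $i$ that is not a tie and satisfies $a_i^\top w^t<1$ for all $t$;

(ii) for each tie $i\in\mathcal N_t$, we have $\hat w^t\notin\operatorname{span}\{\hat w^{t'}:i\in E_{t'}\}$.

It is *coherent* if $s_j^ts_j^{t'}\ge0$ for all $t,t'$ and all $j$ with $(\overline w_{lb})_j<\overline w_j<(\overline w_{ub})_j$.

The standing assumptions of [9] imply admissibility. They exclude ties, and they require a non-support vector of each class in every fold. If $\hat w^t=0$, the latter would give both $w_n^t\ge1$ and $-w_n^t\ge1$.

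Coherence says that no feature is at its upper bound in one fold and at its lower bound in another. Features whose $\overline w_j$ is at an end of its range are exempt. In particular, features suppressed by setting $\overline w_j=(\overline w_{lb})_j$ may have arbitrary signs.

We can now state the main result. It and its corollary are proved in Appendix B.

**Theorem 2.** *For generic data, the following statements hold for every admissible $\theta$.*

*(a) If $(D_t)_{t\in[K]}$ is sparse, the MPEC-MFCQ holds at all feasible points above $\theta$. If $(E_t)_{t\in[K]}$ is sparse, the NNAMCQ holds at all of them.*

*(b) If $\theta$ is coherent, the converses of both implications in (a) hold.*

*(c) If $\theta$ is coherent, each of the two families is sparse if and only if it is sparse within every group of folds that have the same classifier.*

For $(E_t)$, the test in (c) is one inequality per group. Consider a group with classifier $w$. Let $n+\delta$ be the number of active bounds plus the number of $i\in[N]$ with $a_i^\top w=1$, and let $\nu_t$ of these points lie in $\mathcal N_t$. Then $|E_t|-n=\delta-\nu_t$, and any two sets $E_t$ of the group cover all $n+\delta$ indices. So the group is sparse exactly when
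$$\sum_{t:\,w^t=w}(\delta-\nu_t)_+\le\delta_+ .$$

**Corollary 1.** *For generic data and every admissible $\theta$, the NNAMCQ, and hence the MPEC-MFCQ, holds at all feasible points above $\theta$ in each of the following cases:*

*(a) $K=2$, or more generally any $K-1$ of $\hat w^1,\dots,\hat w^K$ are linearly independent;*

*(b) $\theta$ is coherent and $w^1,\dots,w^K$ are pairwise distinct;*

*(c) at most one fold has an active bound;*

*(d) $\overline w$ lies outside a finite union of hyperplanes that depends only on the data.*

Thus, for two folds and generic data, both hypotheses of [9, Theorem 1] can be deleted and the conclusion strengthened. For general $K$, the setting of that theorem falls under case (c).

## 4 Sharpness of the results

We first show that the failure in Example 1 is typical of large samples.

**Theorem 3.** *Let $K\ge3$, and let the $(x_i,y_i)$ be independent copies of $(x,y)$, where $\hat x$ has a density and a finite mean. Suppose that $\eta=\mathbb E[yx]$ has no zero entry and that $\varphi=yx^\top\operatorname{sign}(\eta)$ is not essentially bounded above. Fix a positive $C\in[C_{lb},C_{ub}]$ and $\overline w_{ub}$.*

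*Then there is $\tau_1>0$ such that, if $\overline w_{lb}\le\tau_1\mathbf 1$, the following holds with probability tending to one as $m_1\to\infty$. There is an admissible and coherent $\theta=(C,\overline w)$ without ties at which $\overline B$ is positive definite, and the MPEC-MFCQ fails at a feasible point above $\theta$.*

**Proof.** Put $s=\operatorname{sign}(\eta)$. By dominated convergence, we can choose $\tau_2>0$ with $\tau_2\mathbf 1\le\overline w_{ub}$ and
$$\mathbb E\big[\,|e_j^\top x|\,1_{\{\varphi\ge1/\tau_2\}}\big]<|\eta_j|\qquad(j\in[n]).$$
Then choose $\tau_1\in(0,\tau_2)$ with $\mathbb P(1/\tau_2\le\varphi\le1/\tau_1)>0$.

The numbers $\varphi_i=a_i^\top s$ are almost surely distinct and nonzero. With probability tending to one, some $\varphi_{i^*}$ lies in $[1/\tau_2,1/\tau_1]$. Put $\tau=1/\varphi_{i^*}$, $\overline w=\tau\mathbf 1$ and $w=\tau s$. Let $\alpha_i^t$ be $C$, $C/2$ or $0$ according as $\tau\varphi_i<1$, $=1$ or $>1$. Since $\alpha_i^t<C$ implies $\varphi_i\ge1/\tau_2$,
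$$s_j\sum_{i\in\overline{\mathcal N}_t}\alpha_i^ta_{ij}\ \ge\ C\sum_{i\in\overline{\mathcal N}_t}\big(s_ja_{ij}-|a_{ij}|1_{\{\varphi_i\ge1/\tau_2\}}\big).$$
By the law of large numbers, the right-hand side exceeds $\tau_2$ for all $j,t$ with probability tending to one.

On this event, $\mu^t_{N+j}=w_j-\sum_i\alpha_i^ta_{ij}$ is nonzero and has sign $-s_j$. So the KKT conditions hold and $w^t=w$ for all $t$. There are no ties, and $i^*$ is the only margin point. Hence $\theta$ is admissible and coherent, and $\overline B$ is positive definite.

At least two folds train on $i^*$. Raise $\alpha_{i^*}$ slightly in one, lower it equally in the other, and adjust the bound multipliers to keep $w$ fixed. This preserves $\pi$, so Theorem 1(b) applies. ∎

The hypotheses hold, for instance, for two nondegenerate Gaussian classes whenever $\eta$ has no zero entry. For $K=2$, the same event has probability zero by Corollary 1(a).

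The next two examples show that neither condition of Definition 3 can simply be dropped. In both, $\Theta$ is any box that contains the stated $\theta$ in its interior.

**Example 2 (coherence).** Let $K=n=3$, $C=1$, $\overline w=(\frac18,\frac18,2)$ and $\mathcal N_t=\{2t-1,2t\}$, with
$$a_1=(1,1,1),\quad a_2=(-3,-3,-1),\quad a_3=(0,0,1),$$
$$a_4=(1,1,-1),\quad a_5=(1,0,1),\quad a_6=(0,1,1).$$
The classifiers are
$$w^1=\tfrac18(1,1,7),\qquad w^2=\tfrac18(-1,-1,9),\qquad w^3=\tfrac18(-1,-1,0).$$
To verify this, take $\alpha_5^t=\alpha_6^t=w_3^t/2$ for $t=1,2$, and all other $\alpha_i^t=1$. The classifiers are distinct, there are no ties, and all active bounds have positive multipliers.

In folds 1 and 2, add $\varepsilon$ to $\alpha_5^t$ and subtract it from $\alpha_6^t$. Then $\gamma^1$ changes by $\varepsilon(a_5-a_6)$ and $\beta^2$ by its negative. So $\pi$ is preserved, and the MPEC-MFCQ fails.

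The failure persists for all nearby data. Indeed, choose $\overline w_2$ so that $(\hat a_5-\hat a_6)^\top(\overline w_1,\overline w_2)=0$, and use the biases $1\mp\hat a_5^\top(\overline w_1,\overline w_2)$ in folds 1 and 2. Hence Corollary 1(b) is false without coherence.

**Example 3 (admissibility).** Let $K=N=n=2$, $\mathcal N_t=\{t\}$ and $y_1=y_2=1$. Take any $(\hat x_1,\hat x_2)$ near $(\frac12,-\frac12)$, and let $C=1$ and $\overline w=(1,-\hat x_1\hat x_2)$. Then $w^1=(\hat x_2,\overline w_2)$ and $w^2=(\hat x_1,\overline w_2)$, and both points are ties. At $\zeta=(\frac12,\frac12)$, the vectors $c^1=e_1-e_4$ and $c^2=e_4-e_2$ satisfy (5)–(6). Hence Corollary 1(a) is false for unrestricted ties.

## 5 Conclusions

We have characterized the MPEC-MFCQ for SVC with feature selection, including active bounds and ties. For generic data and admissible, coherent hyperparameters, both the MPEC-MFCQ and the NNAMCQ are decided by a count, and they can fail only if two folds have the same classifier. Without coherence, we have proved only that the count is sufficient. For nongeneric data, such as binary features, Theorem 2 makes no claim, but Theorem 1 still applies.

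## Appendix A Proof of Theorem 1

We first describe all abnormal multipliers, without sign conditions at the biactive indices. In fold $t$, denote the multipliers of the right-hand functions in (1) by $p_i,q_i$, in (2) by $d_i,f_i$, and in (3) by $b^-,b^+$. We omit the superscript $t$ where possible. Define $c^t\in\mathbb R^M$ by
$$c_i^t=p_i\ \ (i\in\mathcal N_t),\qquad c_i^t=d_i\ \ (i\in\overline{\mathcal N}_t),\qquad c_{N+j}^t=b_j^--b_j^+,$$
and put $u^t=\sum_kc_k^ta_k$. The terms of $(\lambda^G)^\top G$ that contain $w^t$ add up to $(u^t)^\top w^t$.

The equation in (4) is therefore equivalent to the formulas
$$\lambda^\zeta=q,\quad\lambda^z=-p,\quad\lambda_i^\alpha=f_i-a_i^\top u,\quad\lambda^\xi=-d,\quad\lambda^\beta=-u,\quad\lambda^\gamma=u\tag{8}$$
for the blocks of $\lambda^H$, together with
$$\Big(\sum_{t,i}f_i^t,\ \sum_t(b^{-,t}+b^{+,t})\Big)=-\nabla_\theta g(v)\lambda^g.\tag{9}$$

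**Lemma 1.** *Every abnormal multiplier has the following properties.*

*(a) $q=0$. Moreover, $f_i=a_i^\top u$ if $\alpha_i=C$, and $f_i=0$ otherwise.*

*(b) At most one of $b_j^-,b_j^+$ is nonzero, and $b_j^-+b_j^+=-s_jc_{N+j}$.*

*(c) $c_k^t=0$ whenever $J_k^t$ is a singleton.*

*(d) $\lambda=0$ if and only if all $c^t$ vanish.*

**Proof.** (a) If $\zeta_i<1$, then $q_i=0$ by the support condition. If $\zeta_i=1$, then $q_i=\lambda_i^\zeta=0$. Likewise, $f_i=0$ if $\alpha_i<C$, and $\lambda_i^\alpha=0$ if $\alpha_i=C$.

(b) Since $\overline w_j>0$, the multiplier $b_j^-$ can be nonzero only if $s_j=-1$, and $b_j^+$ only if $s_j=1$.

(c) Let $i\in\mathcal N_t$. If $a_i^\top w^t>0$, the function with multiplier $p_i$ is positive. If $a_i^\top w^t<0$, then $z_i>0$, so $p_i=-\lambda^z_i=0$. The same argument with $\xi_i$ applies to training points. For features, the claim follows from the proof of (b).

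(d) If all $c^t$ vanish, then (a), (b) and (8) give $\lambda^G=0$ and $\lambda^H=0$. The active gradients of $g$ are linearly independent, so (9) gives $\lambda^g=0$. The converse is clear. ∎

**Proof of Theorem 1.** (a) Substitute Lemma 1(a)–(b) into (8). The remaining support conditions and the sign conditions of the MPEC-MFCQ are then exactly those in the following table.

| case | biactive pair | conditions |
|---|---|---|
| $J_k^t$ a singleton | none | $c_k=0$ |
| tie, $\zeta_i=0$ | first in (1) | $c_i\ge0$ |
| tie, $0<\zeta_i<1$ | none | none |
| tie, $\zeta_i=1$ | second in (1) | $c_i\le0$ |
| margin point, $\alpha_i=0$ | first in (2) | $c_i\ge0,\ a_i^\top u\le0$ |
| margin point, $0<\alpha_i<C$ | none | $a_i^\top u=0$ |
| margin point, $\alpha_i=C$ | second in (2) | $c_i\le0,\ a_i^\top u\ge0$ |
| $s_j=-1$, $\beta_j=0$ | first in (3) | $c_{N+j}\ge0,\ u_j\le0$ |
| $s_j\ne0$, $\beta_j+\gamma_j>0$ | none | $u_j=0$ |
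| $s_j=1$, $\gamma_j=0$ | second in (3) | $c_{N+j}\le0,\ u_j\ge0$ |

These conditions are (5). As $\lambda^g$ varies, the right-hand side of (9) ranges over $\operatorname{Nor}_\Theta(\theta)$, which gives (6). Conversely, a solution of (5)–(6) defines an abnormal multiplier with the required signs through Lemma 1(a)–(b), (8) and (9). Lemma 1(d) completes the proof.

(b) Without ties, (5) forces $c^t$ to vanish on $\mathcal N_t$. Since tangent and normal cones are polar,
$$\|u^t\|^2=\sum_{k\in L_t}c_k^t\,a_k^\top u^t\le0 .$$
Hence (5) holds if and only if the vectors $\mu^t+\varepsilon c^t$ define a feasible point $v'$ above $\theta$ for small $\varepsilon>0$. Every feasible point above $\theta$ arises in this way, by convexity of the $\mathcal P_t$. Finally, $\beta_j^t+\gamma_j^t=-s_j^t\mu^t_{N+j}$, so the vector in (6) equals $\big(0,(\pi(v')-\pi(v))/\varepsilon\big)$. ∎

## Appendix B Proofs of Theorem 2 and Corollary 1

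For $Y\subseteq[M]$, define
$$Z(Y)=\Big\{c\in\mathbb R^M:\ \operatorname{supp}c\subseteq Y,\ \sum_kc_ka_k=0\Big\}.$$
We first show that a multiplier violating either constraint qualification produces a linear dependence among the spaces $Z(E_t)$. We then determine when such a dependence exists. Set $\alpha_i^t=0$ for $i\in\mathcal N_t$.

**Lemma 2.** *For generic data, every abnormal multiplier at every feasible point satisfies*
$$\sum_t\big(c_i^t\hat w^t+\alpha_i^t\hat u^t\big)=0\qquad(i\in[N]).\tag{10}$$

**Proof.** Each of the finitely many subfamilies of the functions $g_i,G_i,H_i$ has the form $\Phi(v,X)=P(X)v+h(X)$, with $P$ and $h$ polynomial in $X$. For generic $X$, all the matrices $P(X)$ and $[P(X)\ \ h(X)]$ attain their largest rank over the data space. Fix such an $X$ and a feasible point $v$, and let $\Phi$ consist of the functions that vanish at $v$.

The two ranks agree at $X$ because $\Phi(v,X)=0$, and both are constant near $X$. Hence, for $X'$ near $X$, the vector $\Phi(v,X')$ lies in the range of $P(X')$, and the pseudoinverse $P(X')^+$ is smooth in $X'$. Thus
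$$v(X')=v-P(X')^+\Phi(v,X')$$
is smooth and satisfies $\Phi(v(X'),X')=0$ and $v(X)=v$.

Differentiate $\lambda^\top\Phi(v(X'),X')=0$ at $X$ with $\lambda$ fixed. Since $\lambda^\top P(X)=0$ by (4), we obtain $\partial_X(\lambda^\top\Phi)(v,X)=0$. Up to terms that do not involve the data,
$$\lambda^\top\Phi=\sum_t\Big(\sum_kc_k^ta_k\Big)^{\!\top}\Big(\sum_i\alpha_i^ta_i+\beta^t-\gamma^t\Big).$$
Its gradient with respect to $\hat x_i$ is $y_i$ times the left-hand side of (10). ∎

**Proposition 1.** *Let the data be generic and $\theta$ admissible. Let $\lambda$ be an abnormal multiplier at a point above $\theta$, with $\lambda_i^G\lambda_i^H\ge0$ for all $i$. Then*
$$c^t\in Z(E_t)\quad(t\in[K]),\qquad\sum_tc_k^t\hat w^t=0\quad(k\in[M]).\tag{11}$$
*If $\lambda$ satisfies the sign conditions of the MPEC-MFCQ, then $c^t\in Z(D_t)$.*

**Proof.** We first show that each $c^t$ vanishes on $\mathcal N_t$. Without ties, this is Lemma 1(c). Otherwise, for each $t'$, apply (10) to the index in $\mathcal N_{t'}$ given by Definition 3(i). This index has $c_i^t=0$ for all $t$, and $\alpha_i^t=C$ for $t\ne t'$. Therefore $\sum_{t\ne t'}\hat u^t=0$ for every $t'$, which implies $\hat u^t=0$ for all $t$. For a tie $i\in\mathcal N_t$, equation (10) now reads
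$$c_i^t\hat w^t+\sum_{t':\,i\in E_{t'}}c_i^{t'}\hat w^{t'}=0,$$
and Definition 3(ii) gives $c_i^t=0$.

The next step extends the sign argument of [9, Appendix A]. Sum the products $\lambda_i^G\lambda_i^H$ over the pairs (2)–(3) of fold $t$. By (8),
$$0\le\sum_{i\in\overline{\mathcal N}_t}\big[d_i(f_i-a_i^\top u^t)-f_id_i\big]-(b^--b^+)^\top u^t=-\|u^t\|^2 .$$
So $u^t=0$, and $c^t\in Z(E_t)$ by Lemma 1(c).

Now (10) gives the second part of (11) for $k\in[N]$. It extends to $k=N+j$ because $c_{N+j}^t=-\sum_{i\in[N]}a_{ij}c_i^t$.

Under the sign conditions of the MPEC-MFCQ, (5) holds as well. Then $c^t$ is a feasible direction of $\mathcal P_t$, so its support lies in $D_t$. ∎

Let $\mathcal U$ be the set of all real $n\times M$ matrices $[a_1\ \cdots\ a_M]$ whose $n\times n$ minors are all nonzero. For such a matrix, $\dim Z(Y)=(|Y|-n)_+$. If $|F|=n+1$, the line $Z(F)$ is spanned by a vector $\omega_F$ of signed minors, whose support is exactly $F$.

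A *circuit* is a family $F_1,\dots,F_m$ of $(n+1)$-subsets of $[M]$, with repetitions allowed, that is not sparse although all its proper subfamilies are. By minimality, $m\ge2$ and the union has exactly $m+n-1$ elements. In particular, there are finitely many circuits.

Parts (b) and (c) of the next lemma are the classical facts mentioned in the introduction [13, 14]. Since our vectors have a special form, we include a proof, using an argument with Hall's theorem that is familiar from coding theory [15]. Part (d) yields the exemption in the definition of coherence.

**Lemma 3.** *For generic data, the following hold.*

*(a) $[a_1\ \cdots\ a_M]\in\mathcal U$. If $a_i^\top w=1$ for $n+1$ indices $i\in[N]$, then $\hat w=0$.*

*(b) For every sparse family of $(n+1)$-sets $F_l$, the vectors $\omega_{F_l}$ are linearly independent.*

*(c) For every circuit with union $E$, the $\omega_{F_l}$ span $Z(E)$. There are nonzero $r_l\in Z(F_l)$ with $\sum_lr_l=0$, and they are unique up to a common factor.*

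*(d) In (c), let $\sigma_l\in\mathbb R^M$ vanish on $[N]$ and satisfy $\sigma_{l,N+j}\in\{0,\pm(\overline w_{lb})_j,\pm(\overline w_{ub})_j\}$. If $\sum_l\sigma_l^\top r_l=0$, then $\sigma_l$ and $\sigma_{l'}$ agree on $F_l\cap F_{l'}$ for all $l,l'$.*

**Proof.** Any matrix in $\mathcal U$ can be turned into a data matrix in $\mathcal U$ in three steps:

1. Multiply it on the left so that its last $n$ columns form the identity.
2. Perturb the first $N$ columns slightly so that their last entries are nonzero.
3. Rescale these columns so that their last entries are the $y_i$.

These steps preserve linear independence of a family $(\omega_{F_l})$. They also preserve that of a family $(\omega_{F_l},\sigma_l^\top\omega_{F_l})$ in $\mathbb R^{M+1}$, provided the $\sigma_l$ vanish on $[N]$. Independence means that some minor, which is a polynomial in $X$, is nonzero. So, for each of the finitely many families in question, it suffices to find one matrix in $\mathcal U$ for which independence holds.

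(a) The three steps produce a data matrix in $\mathcal U$, which proves the first claim. If the $n+1$ indices have a common label $y$, then $w=ye_n$ is the unique solution. Otherwise, consider the square matrix with rows $(y_i\hat x_i^\top,y_i,1)$. Its last two columns are independent and its other entries are free. It is therefore generically nonsingular, and there is no solution.

(b) Let $R$ be an $m\times M$ matrix whose $l$-th row is supported on $F_l$. For every $n$-set $I$, sparsity gives Hall's condition for the sets $F_l\setminus I$, so they have distinct representatives. Hence a generic such $R$ has full row rank after the deletion of any $n$ columns.

It follows that $\ker R$ projects onto $\mathbb R^I$ for every $n$-set $I$. Thus $n$ generic vectors of $\ker R$ are the rows of a matrix in $\mathcal U$. For this matrix, the rows of $R$ are independent and span the respective lines $Z(F_l)$.

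(c) We have $\dim Z(E)=m-1$. By (b), any $m-1$ of the $m$ vectors $\omega_{F_l}$ form a basis of $Z(E)$. So there is one relation among them, up to scaling, and all its coefficients are nonzero.

(d) Suppose that $\sigma_{l,k}\ne\sigma_{l',k}$ for some $k\in F_l\cap F_{l'}$. We must show that the sum in (d) is generically nonzero. By (c), this is equivalent to independence of the augmented vectors $(\omega_{F_\iota},\sigma_\iota^\top\omega_{F_\iota})$, $\iota\in[m]$. So one matrix in $\mathcal U$ suffices.

Start from data satisfying (a)–(c). If the sum is nonzero, we are done. Otherwise, let $R_\varepsilon$ have the rows $r_1,\dots,r_m$, with $\varepsilon e_k$ added to $r_l$ and subtracted from $r_{l'}$. Its rows still sum to zero, so its rank is $m-1$ for small $\varepsilon$. Its kernel therefore depends continuously on $\varepsilon$.

Project the rows of $[a_1\ \cdots\ a_M]$ orthogonally onto $\ker R_\varepsilon$. For small $\varepsilon\neq0$, the result lies in $\mathcal U$. For this new matrix, the rows of $R_\varepsilon$ span the lines $Z(F_1),\dots,Z(F_m)$, and their sum is their only relation. The sum in (d) now equals $\varepsilon(\sigma_{l,k}-\sigma_{l',k})\ne0$, so the augmented vectors are independent. ∎

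To pass to larger sets, we *split* a family $(Y_t)$ as follows. Discard the sets with at most $n$ elements. For each remaining $t$, choose an $n$-set $I_t\subset Y_t$ and replace $Y_t$ by the sets $I_t\cup\{k\}$, $k\in Y_t\setminus I_t$. For a matrix in $\mathcal U$, the corresponding vectors $\omega_F$ form a basis of $Z(Y_t)$. Indeed, their number is $\dim Z(Y_t)$, and each has a nonzero coordinate $k$ at which the others vanish.

**Lemma 4.** *A family is sparse if and only if its split family is sparse. For generic data, the sum $\sum_tZ(Y_t)$ is direct whenever $(Y_t)$ is sparse.*

**Proof.** We may assume that $|Y_t|>n$ for all $t$. Inequality (7) for $S$ coincides with inequality (7) for the subfamily of all split sets that come from $S$.

Every nonempty subfamily of the split family is obtained from one of these by deleting sets, while keeping at least one set for each $t\in S$. Each deletion lowers the left-hand side of (7) by one. It lowers the right-hand side by at most one, since $I_t$ stays in the union. This proves the equivalence. The second claim follows from Lemma 3(b). ∎

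**Proposition 2.** *Let the data be generic and $\theta$ coherent. Suppose that $Y_t\subseteq E_t$ and that $(Y_t)_{t\in[K]}$ is not sparse. Then there is a set $S$ of folds with a common classifier such that $(Y_t)_{t\in S}$ is not sparse. Moreover, there are nonzero $c^t\in Z(Y_t)$, $t\in S$, with $\sum_{t\in S}c^t=0$.*

**Proof.** By Lemma 4, the split family contains a circuit $F_1,\dots,F_m$. Let $E$ be its union, let $F_l$ come from fold $t(l)$, and take the $r_l$ of Lemma 3(c). Define $\rho^t\in\mathbb R^M$ by $\rho_k^t=a_k^\top w^t$. Since $r_l\in Z(F_l)$,
$$r_l^\top\rho^{t(l)}=0\qquad(l\in[m]).\tag{12}$$

Let $Q$ be the set of indices $N+j$ for which $\overline w_j$ is at an end of its range. For $k\in E\setminus Q$, the value $\rho_k^{t(l)}$ is the same for all $l$ with $k\in F_l$. It equals $1$ for a data point, and for a feature the claim is coherence. Because $\sum_lr_l=0$, these indices cancel when (12) is summed over $l$.

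What remains is $\sum_l\sigma_l^\top r_l=0$, where $\sigma_l$ equals $\rho^{t(l)}$ on $F_l\cap Q$ and is zero elsewhere. By Lemma 3(d), the values agree on $Q$ as well. Hence there is one vector $\rho\in\mathbb R^E$ that coincides with $\rho^{t(l)}$ on $F_l$ for every $l$.

By (12) and Lemma 3(c), $\rho$ is orthogonal to $Z(E)$. So there is $w$ with $\rho_k=a_k^\top w$ for all $k\in E$. The vectors $a_k$, $k\in F_l$, span $\mathbb R^n$, and therefore $w^{t(l)}=w$ for all $l$.

Let $S=\{t(1),\dots,t(m)\}$. The family $(Y_t)_{t\in S}$ is not sparse, by Lemma 4. The vectors $c^t=\sum_{l:\,t(l)=t}r_l$ sum to zero. Each is nonzero, because the $r_l$ that come from one fold are independent. ∎

**Proof of Theorem 2.** (a) A multiplier that violates either constraint qualification has $\lambda_i^G\lambda_i^H\ge0$ for all $i$. So Proposition 1 applies. It gives $c^t\in Z(Y_t)$, where $Y_t=D_t$ for the MPEC-MFCQ and $Y_t=E_t$ for the NNAMCQ.

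Since all $\hat w^t$ are nonzero, there is $\kappa\in\mathbb R^{n-1}$ with $\kappa^\top\hat w^t\ne0$ for all $t$. By (11),
$$\sum_t(\kappa^\top\hat w^t)\,c^t=0 .$$
If $(Y_t)$ is sparse, Lemma 4 gives $c^t=0$ for all $t$. Then $\lambda=0$ by Lemma 1(d).

(b) Suppose that $(D_t)$ or $(E_t)$ is not sparse. Take the vectors $c^t$ that Proposition 2 provides for this family, and put $c^t=0$ for $t\notin S$. Then $u^t=0$ for all $t$. The folds in $S$ have the same signs $s^t_j$, so the vector in (6) is zero.

In the case of $(D_t)$, choose a feasible point whose multipliers lie in the relative interiors of the $\mathcal P_t$. For $k\in D_t$, the coordinate $\mu_k^t$ is then interior to $J_k^t$. So (5) holds, and the MPEC-MFCQ fails by Theorem 1(a).

In the case of $(E_t)$, take any feasible point above $\theta$. Set $p=q=0$, $f=0$ and $\lambda^g=0$. Read off $d$ and $b^\pm$ from $c^t$, and define $\lambda^H$ by (8). The only nonzero block of $\lambda^H$ is $\lambda^\xi=-d$, which is supported on margin points, where $\xi_i=0$. This gives a nonzero abnormal multiplier with $\lambda_i^G\lambda_i^H=0$ for all $i$. So the NNAMCQ fails.

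(c) Subfamilies of a sparse family are sparse. The converse is Proposition 2. ∎

**Proof of Corollary 1.** (a) Let $\lambda$ satisfy the sign conditions of the NNAMCQ. For $i\in[N]$, the sum in (11) involves only the $K-1$ folds that train on $i$. Hence $c_i^t=0$ for all $t$. Since $c^t\in Z(E_t)$, its feature coordinates vanish too, and $\lambda=0$. For $K=2$, the independence hypothesis is just $\hat w^t\ne0$, which is part of admissibility.

(b) Every group in Theorem 2(c) is a single fold, so $(E_t)$ is sparse.

(c) By Lemma 3(a), a fold without active bounds has $|E_t|\le n$. A family with at most one larger set is sparse.

(d) Suppose that $|E_t|>n$, and choose an $(n+1)$-set $F\subseteq E_t$. By Lemma 3(a), it contains a feature index. The identity $\sum_k(\omega_F)_ka_k^\top w^t=0$ reads
$$\sum_{i\in F\cap[N]}(\omega_F)_i+\sum_{j:\,N+j\in F}s_j^t(\omega_F)_{N+j}\,\overline w_j=0 .$$
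This is one of finitely many nontrivial affine equations in $\overline w$. Outside the corresponding hyperplanes, every $E_t$ has at most $n$ elements, so $(E_t)$ is sparse.

In cases (b)–(d), Theorem 2(a) now gives the NNAMCQ. ∎
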